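# The decay parameter of a stopped queueing network: an exact formula for two nodes and transcendence for three or more

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the stopped network of $d$ single-server nodes with irreducible routing in which external customers cannot enter an empty node. We ask whether its decay parameter $\lambda_{\mathcal C}$ is determined by finitely many algebraic conditions on the rates. For $d=2$, with arbitrary batch sizes and no stability assumption, the exact value of $\lambda_{\mathcal C}$ is obtained from a $2\times2$ matrix of divided differences. The same matrix decides whether the process is $\lambda_{\mathcal C}$-transient, $\lambda_{\mathcal C}$-null or $\lambda_{\mathcal C}$-positive. If the batches are bounded, the two-node decay parameter is a semialgebraic function of the rates. For every $d\ge3$, even with single arrivals, there is an open set of stable networks on which $\lambda_{\mathcal C}$ is an analytic and transcendental function of the rates. Two examples show that the value and the transience asserted in earlier work need correction.

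**Keywords:** stopped queueing network, decay parameter, invariant vector, $\lambda$-recurrence, semialgebraic function

**AMS Subject Classification:** Primary 60J27; Secondary 60J35, 60K25

## 1. Introduction

Let $\mathcal C$ be an irreducible class of a continuous-time Markov chain with transition function $P(t)$. By Kingman [12], the limit $\lambda_{\mathcal C}=-\lim_{t\to\infty}t^{-1}\log p_{ij}(t)$ exists and is the same for all $i,j\in\mathcal C$. This *decay parameter* is also the abscissa of convergence of
$$G_\lambda(i,j)=\int_0^\infty e^{\lambda t}p_{ij}(t)\,dt .$$
Its general theory can be found in Anderson [3, Chapter 5]. Its value is known for few multidimensional chains.

We study the network introduced by Li [15]. It has $d\ge2$ nodes and evolves as follows.

(i) While node $r$ is nonempty, batches of $k$ external customers join it at rate $a_{rk}$, where $0<a_r:=\sum_{k\ge1}a_{rk}<\infty$. An empty node admits no external customers.

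(ii) Node $r$ has one exponential server of rate $\mu_r>0$. A served customer moves to node $s\ne r$ with probability $\gamma_{rs}$ and leaves with probability $\gamma_{r0}$. We put $\alpha_{rs}=\mu_r\gamma_{rs}$.

(iii) These mechanisms are independent, the matrix $(\gamma_{rs})_{1\le r,s\le d}$ is irreducible, and some $\gamma_{r0}$ is positive.

The empty state $\mathbf 0$ is then absorbing, and $\mathcal C=\mathbf Z_+^d\setminus\{\mathbf 0\}$ is irreducible. We use the following conventions.

(C-1) $\mathbf e_r$ is the $r$th unit vector, $|\mathbf i|=\sum_r i_r$ and $\mathbf x^{\mathbf i}=\prod_r x_r^{i_r}$. Inequalities between vectors or matrices hold entrywise.

(C-2) $[x,y]_n=\sum_{l=0}^{n-1}x^ly^{n-1-l}$, with $[x,y]_0=0$.

(C-3) $G_\lambda f(\mathbf i)=\sum_{\mathbf j\in\mathcal C}G_\lambda(\mathbf i,\mathbf j)f(\mathbf j)$.

Let $\mathbf B=(B_1,\dots,B_d)$, where
$$B_r(\mathbf x)=\sum_{\mathbf j}b^{(r)}_{\mathbf j}\mathbf x^{\mathbf j}:=\sum_{k\ge1}a_{rk}x_r^{k+1}-(a_r+\mu_r)x_r+\alpha_{r0}+\sum_{1\le s\le d,\ s\ne r}\alpha_{rs}x_s .$$
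The value $+\infty$ is allowed. The queue-length process $X(t)$ has the bounded generator $Q=(q_{\mathbf{ij}})$ given by
$$Qf(\mathbf i)=\sum_{r:\,i_r>0}\ \sum_{\mathbf j}b^{(r)}_{\mathbf j}f(\mathbf i-\mathbf e_r+\mathbf j).\tag{1.1}$$

**Definition 1.1.** A function $h$, positive on $\mathcal C$ and zero at $\mathbf 0$, is a *$\lambda$-subinvariant vector* if $Qh\le-\lambda h$ on $\mathcal C$. It is *$\lambda$-invariant* if equality holds.

**Definition 1.2.** The process is *$\lambda_{\mathcal C}$-transient* if $G_{\lambda_{\mathcal C}}(\mathbf i,\mathbf j)<\infty$, and *$\lambda_{\mathcal C}$-recurrent* otherwise. In the recurrent case it is *$\lambda_{\mathcal C}$-positive* or *$\lambda_{\mathcal C}$-null* according as $\lim_{t\to\infty}e^{\lambda_{\mathcal C}t}p_{\mathbf{ij}}(t)$ is positive or zero.

This limit exists and is finite, and the classification does not depend on $\mathbf i,\mathbf j\in\mathcal C$. The existence of a $\lambda$-subinvariant vector implies $\lambda\le\lambda_{\mathcal C}$. See [3, 12] for these facts.

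Decay parameters of stopped one-dimensional queues were found by Li and Chen [13] and by Chen, Li, Hou and Ng [8]. Li and Wang [14] treated multitype branching processes. Among Jackson networks, Blanc [4] found the relaxation time of two queues in series, and Ignatiouk-Robert [10] found the essential spectral radius for two nodes. Ignatiouk-Robert and Tibi [11] studied that radius in higher dimension. Unlike $\lambda_{\mathcal C}$, the essential spectral radius is insensitive to the transitions near the origin.

For the present model, Li [15, Theorems 3.3 and 4.1] asserts that the process is always $\lambda_{\mathcal C}$-transient and that $\lambda_{\mathcal C}$ equals
$$\lambda_*=\sup\{\lambda:\ \mathbf B(\mathbf x)+\lambda\mathbf x\le\mathbf 0\text{ has a nonnegative solution}\}.\tag{1.2}$$
The bound $\lambda_{\mathcal C}\ge\lambda_*$ is correct. The argument for equality, in part (b) of the proof of [15, Theorem 3.2], replaces $\lambda_*\sum_r1_{\{i_r>0\}}$ by $\lambda_*$. Section 6 shows that both assertions can fail.

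Formula (1.2) nevertheless suggests a question: can *any* finite system of polynomial equations and inequalities determine $\lambda_{\mathcal C}$? For bounded batches, we show that the answer is yes if $d=2$ and no if $d\ge3$.

For $d=2$ we construct subinvariant vectors from three geometric terms, a form reminiscent of the compensation approach [1, 2]. For $d\ge3$ we show that a perturbation series has infinitely many poles among its coefficients. This test for non-algebraicity comes from lattice enumeration; see Guttmann and Enting [9] and Rechnitzer [16]. No result of [15] is used in the proofs.

Section 2 contains preliminary lemmas. For two nodes, Section 3 gives the decay parameter and Section 4 the classification. Section 5 treats three or more nodes, and Section 6 gives examples.

## 2. Preliminaries

Let $\tau$ be the hitting time of $\mathbf 0$. Let $T_r=\int_0^\infty1_{\{X_r(t)>0\}}dt$ be the total busy time of node $r$, and put $\mathbf T=(T_1,\dots,T_d)$.

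The first lemma is a version of the additivity of multivariate first passage times; see Chaumont [6] and Chaumont and Marolleau [7]. We include a proof.

**Lemma 2.1.** *Let $\mathbf c\in[0,\infty)^d$ and $x_r=E_{\mathbf e_r}[e^{\mathbf c\cdot\mathbf T};\tau<\infty]\in(0,\infty]$.*

*(i) $E_{\mathbf i}[e^{\mathbf c\cdot\mathbf T};\tau<\infty]=\mathbf x^{\mathbf i}$ for all $\mathbf i$.*

*(ii) The vector $\mathbf x$ is finite if and only if the system*
$$B_r(\mathbf y)+c_ry_r\le0,\qquad r=1,\dots,d,\tag{2.1}$$
*has a solution in $(0,\infty)^d$. In that case $\mathbf x$ is the least such solution, and it satisfies (2.1) with equality.*

*Proof.* Give node $r$ an i.i.d. list of instructions, each consisting of an exponential duration of rate $a_r+\mu_r$ and a jump. The node works through its list whenever it is nonempty. For $\mathbf n\in\mathbf Z_+^d$, let $\mathbf Y(\mathbf n)$ be the sum over $r$ of the first $n_r$ jumps in list $r$. Call $\mathbf n$ *sufficient* for $\mathbf i$ if $\mathbf i+\mathbf Y(\mathbf n)\le\mathbf 0$.

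Suppose $\mathbf n$ is sufficient, $\mathbf m\le\mathbf n$ and $m_r=n_r$. The other nodes never decrease coordinate $r$, so $i_r+Y_r(\mathbf m)\le0$. Hence, starting from $\mathbf i$, the numbers of executed instructions never exceed $\mathbf n$. It follows that $\tau<\infty$ exactly when a sufficient vector exists. The final count $\mathbf N(\mathbf i)$ is then the least sufficient vector, $\mathbf Y(\mathbf N(\mathbf i))=-\mathbf i$, and $T_r$ is the sum of the first $N_r(\mathbf i)$ durations in list $r$.

Consequently, the vectors sufficient for $\mathbf i+\mathbf j$ are those of the form $\mathbf N(\mathbf i)+\mathbf n'$, with $\mathbf n'$ sufficient for $\mathbf j$ in the unused lists. The event $\{\mathbf N(\mathbf i)=\mathbf n\}$ depends only on the first $n_r$ instructions of each list $r$. Thus the expectation in (i) is multiplicative in $\mathbf i$, which proves (i).

If $\mathbf x$ is finite, conditioning on the first jump from $\mathbf e_r$ gives equality in (2.1). If $\mathbf y$ solves (2.1), then by (1.1)
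$$\mathbf y^{X(t)}\exp\Big(\sum_rc_r\int_0^t1_{\{X_r(s)>0\}}ds\Big)$$
is a nonnegative supermartingale. Fatou's lemma gives $\mathbf x\le\mathbf y$. $\square$

Put $g_\lambda(\mathbf i)=E_{\mathbf i}[e^{\lambda\tau};\tau<\infty]$. Then $g_\lambda(\mathbf 0)=1$, and
$$g_\lambda(\mathbf i)=\sum_r\alpha_{r0}G_\lambda(\mathbf i,\mathbf e_r),\qquad\mathbf i\in\mathcal C.\tag{2.2}$$
In particular $g_\lambda$ is finite for $\lambda<\lambda_{\mathcal C}$. The next lemma extends Dynkin's formula to the unbounded functions that we need.

**Lemma 2.2.** *Let $0\le\lambda<\lambda'<\lambda_{\mathcal C}$, and suppose that $|f|/g_{\lambda'}$ is bounded. Then $G_\lambda|f|<\infty$, and on $\mathcal C$*
$$f=f(\mathbf 0)g_\lambda-G_\lambda(Q+\lambda)f,\tag{2.3}$$
*with absolute convergence.*

*Proof.* Let $Q_{\mathcal C}$ be the restriction of $Q$ to $\mathcal C$, and let $\kappa=\sum_r(a_r+\mu_r)$. Conditioning on the first jump gives $Qg_{\lambda'}=-\lambda'g_{\lambda'}$ on $\mathcal C$. So the nonnegative matrix $Q_{\mathcal C}+\kappa$ has norm at most $\kappa-\lambda'$ on the space with norm $\sup_{\mathcal C}|f|/g_{\lambda'}$. On this space $\|e^{tQ_{\mathcal C}}\|\le e^{-\lambda't}$, and therefore $G_\lambda=-(Q_{\mathcal C}+\lambda)^{-1}$. Now use $Qf(\mathbf i)=Q_{\mathcal C}f(\mathbf i)+q_{\mathbf{i0}}f(\mathbf 0)$ and (2.2). $\square$

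We also need some algebraic facts. A function or formal power series $f(\theta)$ is *algebraic* if $\Pi(\theta,f(\theta))\equiv0$ for some nonzero real polynomial $\Pi$. A function is *semialgebraic* if its graph is a finite union of sets, each defined by finitely many polynomial equations and inequalities. By the Tarski–Seidenberg theorem, allowing auxiliary real variables, quantifiers and suprema in such a description does not enlarge this class. Every semialgebraic function is algebraic [5, Chapter 2].

**Remark 2.1.** Algebraicity survives specialisation. To set a variable $\varepsilon$ equal to zero, first divide $\Pi$ by the largest power of $\varepsilon$ that divides it. The quotient still annihilates $f$, and it remains a nonzero polynomial at $\varepsilon=0$. This applies to analytic functions restricted to affine subspaces. It also applies to power series whose coefficients are rational functions with denominators not divisible by $\varepsilon$.

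The last lemma is a classical argument of Eisenstein's type.

**Lemma 2.3.** *If $f=\sum_nc_n(\lambda)a^n\in\mathbf R(\lambda)[[a]]$ is algebraic, then the poles of all the $c_n$ lie in one finite set.*

*Proof.* Choose an annihilating polynomial $\Pi(a,\lambda,y)$ of least degree in $y$. Then $\partial_y\Pi(a,\lambda,f)=p(\lambda)a^k+O(a^{k+1})$ for some $k$ and some nonzero rational function $p$. For $n>k$, expand $\Pi$ in $y$ around $\sum_{m<n}c_ma^m$ and take the coefficient of $a^{n+k}$. This shows that $pc_n$ is a polynomial in $\lambda,c_0,\dots,c_{n-1}$. By induction, every pole is a zero of $p$ or a pole of one of $c_0,\dots,c_k$. $\square$

## 3. Decay parameter for two nodes

In Sections 3 and 4 we take $d=2$. For $\lambda\ge0$ define $\mathbf u(\lambda)$ and $\mathbf v(\lambda)$ by
$$u_r(\lambda)=E_{\mathbf e_r}[e^{\lambda T_1};\tau<\infty],\qquad v_r(\lambda)=E_{\mathbf e_r}[e^{\lambda T_2};\tau<\infty].$$
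By Lemma 2.1, when finite they are the least positive solutions of
$$\mathbf B(\mathbf u)=(-\lambda u_1,\,0),\qquad\mathbf B(\mathbf v)=(0,\,-\lambda v_2).\tag{3.1}$$
Put
$$\bar\lambda_r=\sup\{-B_r(\mathbf x)/x_r:\ \mathbf x\in(0,\infty)^2,\ B_{3-r}(\mathbf x)\le0\},\qquad\bar\lambda=\min(\bar\lambda_1,\bar\lambda_2).$$
Clearly $0\le\bar\lambda_r\le a_r+\mu_r$.

For $\mathbf x,\mathbf y\in(0,\infty)^2$, define the matrix of divided differences
$$\mathbf B[\mathbf x,\mathbf y]=\begin{pmatrix}\sum_ka_{1k}[x_1,y_1]_{k+1}-a_1-\mu_1&\alpha_{12}\\ \alpha_{21}&\sum_ka_{2k}[x_2,y_2]_{k+1}-a_2-\mu_2\end{pmatrix}.$$
It is nondecreasing in both arguments. When the terms are finite, $\mathbf B(\mathbf x)-\mathbf B(\mathbf y)=\mathbf B[\mathbf x,\mathbf y](\mathbf x-\mathbf y)$. Set
$$S(\lambda)=\mathbf B[\mathbf u(\lambda),\mathbf v(\lambda)],$$
and let $\psi(\lambda)$ be the largest eigenvalue of $S(\lambda)+\lambda I$:
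$$\psi(\lambda)=\lambda+\tfrac12(S_{11}+S_{22})+\sqrt{\tfrac14(S_{11}-S_{22})^2+\alpha_{12}\alpha_{21}}.\tag{3.2}$$
We put $\psi(\lambda)=\infty$ if a diagonal entry is infinite. The following lemma collects the basic properties of these quantities.

**Lemma 3.1.** *(i) The vector $\mathbf u(\lambda)$ is finite exactly when $\lambda\le\bar\lambda_1$, and $\mathbf v(\lambda)$ exactly when $\lambda\le\bar\lambda_2$. Moreover $\lambda_{\mathcal C}\le\bar\lambda$.*

*(ii) Suppose $\bar\lambda>0$. Then $\psi:[0,\bar\lambda]\to(-\infty,\infty]$ is continuous, convex and strictly increasing. It is finite on $[0,\bar\lambda)$, and $\psi(0)<0$.*

*Proof.* Away from the endpoints, the first assertion is Lemma 2.1(ii). Every positive solution of $\mathbf B(\mathbf x)\le\mathbf 0$ satisfies $\sum_ka_{rk}x_r^k\le a_r+\mu_r$, so these solutions form a bounded set. Monotone convergence therefore gives finiteness at a positive endpoint, and finiteness at $\lambda=0$ is obvious. Since $T_r\le\tau$, Lemma 2.1(i) gives
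$$\mathbf u(\lambda)^{\mathbf i}\le g_\lambda(\mathbf i),\qquad\mathbf v(\lambda)^{\mathbf i}\le g_\lambda(\mathbf i).\tag{3.3}$$
Hence $\lambda_{\mathcal C}\le\bar\lambda$, and (i) follows.

By irreducibility, every coordinate of $\mathbf u$ and $\mathbf v$ is strictly increasing. For $\lambda<\bar\lambda$, the numbers $u_r,v_r$ thus lie strictly inside the disc of convergence of $\sum_ka_{rk}x^k$, and $S(\lambda)$ is finite. Apart from a constant, $S_{rr}(\lambda)$ is a nonnegative combination of products of Laplace transforms of positive measures. It is therefore increasing, convex and continuous in the extended sense. The right side of (3.2) is increasing and convex in $(S_{11},S_{22})$, so these properties pass to $\psi$.

Finally let $\mathbf q=\mathbf u(0)=\mathbf v(0)$, and let $\mathbf u=\mathbf u(\lambda)$ with $0<\lambda<\bar\lambda$. Then
$$S(0)(\mathbf u-\mathbf q)\le\mathbf B[\mathbf u,\mathbf q](\mathbf u-\mathbf q)=(-\lambda u_1,0).$$
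Multiplying by the positive left eigenvector of $S(0)$ gives $\psi(0)<0$. $\square$

We now introduce the mixed point $\mathbf w=(v_1,u_2)$ and the functions
$$H_1(\mathbf i)=[u_1,v_1]_{i_1}\,u_2^{i_2},\qquad H_2(\mathbf i)=v_1^{i_1}\,[u_2,v_2]_{i_2}.$$
The key fact is that $Q$ acts on them through the matrix $S$, on the axes as well as in the interior.

**Lemma 3.2.** *Suppose $0\le\lambda\le\bar\lambda$ and $S=S(\lambda)$ is finite. Then for $s=1,2$ and $\mathbf i\in\mathcal C$,*
$$(Q+\lambda)H_s(\mathbf i)=\sum_{r:\,i_r>0}\mathbf w^{\mathbf i-\mathbf e_r}(S+\lambda I)_{rs}.\tag{3.4}$$

*Proof.* By symmetry we may take $s=1$. The identity $[x,y]_{m+n}=[x,y]_mx^n+y^m[x,y]_n$ gives
$$H_1(\mathbf k+\mathbf j)=H_1(\mathbf k)\mathbf u^{\mathbf j}+\mathbf w^{\mathbf k}H_1(\mathbf j).\tag{3.5}$$
Also $\sum_{\mathbf j}b^{(r)}_{\mathbf j}H_1(\mathbf j)=S_{r1}$. Hence a nonempty node $r$ contributes
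$$H_1(\mathbf i-\mathbf e_r)B_r(\mathbf u)+\mathbf w^{\mathbf i-\mathbf e_r}S_{r1}$$
to $QH_1(\mathbf i)$. For $r=2$ the first term vanishes by (3.1). For $r=1$, by (3.1) and (3.5), it equals
$$-\lambda u_1H_1(\mathbf i-\mathbf e_1)=-\lambda H_1(\mathbf i)+\lambda\mathbf w^{\mathbf i-\mathbf e_1}.$$
Since $H_1(\mathbf i)=0$ when $i_1=0$, (3.4) holds in every case. $\square$

Let $\mathbf z(\lambda)$ be the positive right eigenvector of $S(\lambda)$ with $z_1+z_2=1$, and put
$$h_\lambda=z_1H_1+z_2H_2,\qquad f_\lambda(\mathbf i)=\sum_{r:\,i_r>0}z_r\mathbf w^{\mathbf i-\mathbf e_r}.$$
Both functions are positive on $\mathcal C$, and $h_\lambda(\mathbf 0)=0$. By Lemma 3.2,
$$(Q+\lambda)h_\lambda=\psi(\lambda)f_\lambda.\tag{3.6}$$
This identity determines the decay parameter.

**Theorem 3.1.** *Let $d=2$ and $\lambda>0$. The following are equivalent.*

*(a) $\lambda\le\lambda_{\mathcal C}$.*

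*(b) $\lambda\le\bar\lambda$ and $\psi(\lambda)\le0$.*

*(c) There exist $\mathbf x,\mathbf y,\mathbf z\in(0,\infty)^2$ such that*
$$\mathbf B(\mathbf x)+\lambda x_1\mathbf e_1\le\mathbf 0,\qquad\mathbf B(\mathbf y)+\lambda y_2\mathbf e_2\le\mathbf 0,\qquad\mathbf B[\mathbf x,\mathbf y]\mathbf z+\lambda\mathbf z\le\mathbf 0.$$

*Thus $\lambda_{\mathcal C}=\bar\lambda$ if $\bar\lambda=0$ or $\psi(\bar\lambda)\le0$. Otherwise $\lambda_{\mathcal C}$ is the unique zero of $\psi$ in $(0,\bar\lambda)$.*

*Proof.* If (b) holds, then (c) holds with $\mathbf u(\lambda),\mathbf v(\lambda),\mathbf z(\lambda)$. If (c) holds, Lemma 2.1 gives $\mathbf u(\lambda)\le\mathbf x$ and $\mathbf v(\lambda)\le\mathbf y$. Then $(S(\lambda)+\lambda I)\mathbf z\le\mathbf 0$, which gives (b). By (3.6), (b) also makes $h_\lambda$ a $\lambda$-subinvariant vector, so (b) implies (a).

It remains to show that (a) implies (b). Suppose first that $0<\lambda\le\bar\lambda$ and $\psi(\lambda)\le0$. Subtracting the two systems in (3.1) gives
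$$(S+\lambda I)(\mathbf u-\mathbf v)=\lambda(-v_1,\,u_2).\tag{3.7}$$
Its first coordinate reads
$$\lambda v_1=-(S_{11}+\lambda)(u_1-v_1)+\alpha_{12}(v_2-u_2).$$
Since $S_{11}+\lambda<\psi(\lambda)\le0$, we obtain
$$v_1<u_1\quad\text{or}\quad u_2<v_2.\tag{3.8}$$
So $\mathbf w\le\mathbf u$ or $\mathbf w\le\mathbf v$. Using $[x,y]_n\le n\max(x,y)^{n-1}$, we find a constant $C$ with
$$h_\lambda(\mathbf i)\le C|\mathbf i|(\mathbf u^{\mathbf i}+\mathbf v^{\mathbf i}).$$

Suppose in addition that $\lambda<\lambda_{\mathcal C}$, and choose $\lambda'\in(\lambda,\lambda_{\mathcal C})$. By (3.3) and the strict monotonicity of $\mathbf u$ and $\mathbf v$, the ratio $h_\lambda/g_{\lambda'}$ is bounded. Lemma 2.2 and (3.6) now give
$$h_\lambda=-\psi(\lambda)\,G_\lambda f_\lambda .\tag{3.9}$$
As $h_\lambda>0$, this excludes $\psi(\lambda)=0$.

Thus $\psi$ has no zero in $(0,\lambda_{\mathcal C})$. If $\lambda_{\mathcal C}>0$, Lemma 3.1 shows that $\psi<0$ on $[0,\lambda_{\mathcal C})$ and $\psi(\lambda_{\mathcal C})\le0$. Hence (a) implies (b). It also follows that (3.9) holds for all $\lambda\in(0,\lambda_{\mathcal C})$. $\square$

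For bounded batches, (c) is a finite polynomial system. The Tarski–Seidenberg theorem gives the following consequence.

**Corollary 3.1.** *For $d=2$ and any fixed bound on the batch sizes, $\lambda_{\mathcal C}$ is a semialgebraic function of the rates.*

## 4. Transiency and invariant vector

The behaviour of $\psi$ at $\lambda_{\mathcal C}$ also classifies the process. If $\lambda_{\mathcal C}=0$, the process is $\lambda_{\mathcal C}$-transient because $\mathbf 0$ is accessible. The following theorem covers the remaining case.

**Theorem 4.1.** *Let $d=2$ and $\lambda_{\mathcal C}>0$.*

*(i) If $\psi(\lambda_{\mathcal C})<0$, the process is $\lambda_{\mathcal C}$-transient.*

*(ii) If $\psi(\lambda_{\mathcal C})=0$, the process is $\lambda_{\mathcal C}$-recurrent and $h_{\lambda_{\mathcal C}}$ is a $\lambda_{\mathcal C}$-invariant vector. The process is then $\lambda_{\mathcal C}$-positive if and only if the left derivative $\psi'(\lambda_{\mathcal C}-)$ is finite.*

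*In particular, the process is $\lambda_{\mathcal C}$-positive whenever $\lambda_{\mathcal C}<\bar\lambda$.*

*Proof.* Fix $\mathbf i\in\mathcal C$ and let $\lambda\uparrow\lambda_{\mathcal C}$. The constants $C$ below do not depend on $\lambda$. Both $\mathbf z(\lambda)$ and $h_\lambda(\mathbf i)$ have finite positive limits. Since $f_\lambda(\mathbf e_r)=z_r$, (2.2) and (3.9) give
$$g_\lambda(\mathbf i)\le C\,G_\lambda f_\lambda(\mathbf i)=C\,h_\lambda(\mathbf i)/|\psi(\lambda)|.\tag{4.1}$$
This proves (i).

Now let $\psi(\lambda_{\mathcal C})=0$. Invariance of $h_{\lambda_{\mathcal C}}$ follows from (3.6). We shall prove the reverse bound
$$G_\lambda f_\lambda(\mathbf i)\le C\,g_\lambda(\mathbf i).\tag{4.2}$$
Put $K_\lambda(\mathbf x)=\lambda+B_1(\mathbf x)/x_1+B_2(\mathbf x)/x_2$.

Consider first $\lambda=\lambda_{\mathcal C}$. By (3.8) and symmetry we may assume $u_2<v_2$. By (3.7), the left null vector of $S+\lambda I$ is proportional to $(1/v_1,1/u_2)$. From $\mathbf B(\mathbf w)=\mathbf B(\mathbf v)-(v_2-u_2)(\alpha_{12},S_{22})$ we get
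$$K_\lambda(\mathbf w)=-(v_2-u_2)\Big(\frac{\alpha_{12}}{v_1}+\frac{S_{22}+\lambda}{u_2}\Big)=0 .$$
Also $K_\lambda(\mathbf v)=0$. The strictly convex function $y\mapsto K_\lambda(v_1,y)$ is therefore negative on $(u_2,v_2)$. Fix $y$ in this interval, and choose $\lambda_0\in(0,\lambda_{\mathcal C})$ with $v_2(\lambda_0)\ge y$.

For $\lambda<\lambda_{\mathcal C}$ close to $\lambda_{\mathcal C}$, the point $\mathbf x=(v_1(\lambda),y)$ satisfies
$$\mathbf w(\lambda)\le\mathbf x\le\mathbf v(\lambda),\qquad K_\lambda(\mathbf x)\le-c,$$
with a fixed $c>0$. Split $\sum_{\mathbf j\in\mathcal C}G_\lambda(\mathbf i,\mathbf j)\mathbf x^{\mathbf j}$ into the part $M_1$ with $j_2=0$, the part $M_2$ with $j_1=0$, and the interior part $M_{12}$. We apply Lemma 2.2 three times.

With $f(\mathbf j)=\mathbf v(\lambda)^{\mathbf j}$, we have $(Q+\lambda)f(\mathbf j)=\lambda1_{\{j_2=0\}}f(\mathbf j)$. Hence $\lambda M_1\le g_\lambda(\mathbf i)$.

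With $f=g_{\lambda_0}$, we get $(\lambda-\lambda_0)G_\lambda g_{\lambda_0}\le g_\lambda$. By (3.3), this gives $(\lambda-\lambda_0)M_2\le g_\lambda(\mathbf i)$.

With $f(\mathbf j)=\mathbf x^{\mathbf j}$, we get
$$-K_\lambda(\mathbf x)M_{12}=\mathbf x^{\mathbf i}-g_\lambda(\mathbf i)+\sum_{r=1}^2\Big(\lambda+\frac{B_r(\mathbf x)}{x_r}\Big)M_r\le C(M_1+M_2).$$

Since $f_\lambda(\mathbf j)\le C\mathbf x^{\mathbf j}$, these three bounds prove (4.2).

By (4.1) and (4.2), $|\psi(\lambda)|g_\lambda(\mathbf i)$ stays between two positive constants. Hence $g_{\lambda_{\mathcal C}}(\mathbf i)=\infty$, and the process is $\lambda_{\mathcal C}$-recurrent. Furthermore, by (2.2),
$$\lim_{\lambda\uparrow\lambda_{\mathcal C}}(\lambda_{\mathcal C}-\lambda)g_\lambda(\mathbf i)=\sum_r\alpha_{r0}\lim_{t\to\infty}e^{\lambda_{\mathcal C}t}p_{\mathbf i\mathbf e_r}(t).$$
The left side is positive exactly when $\psi'(\lambda_{\mathcal C}-)<\infty$. This proves (ii). The last assertion holds because $\psi$ is finite and convex on $[0,\bar\lambda)$. $\square$

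## 5. Three or more nodes

We now show that Corollary 3.1 has no analogue for $d\ge3$. It suffices to consider single arrivals, $a_{r1}=a_r$. The network is then described by the vector
$$\theta=(a_r,\ \alpha_{rs}:\ 1\le r\le d,\ 0\le s\le d,\ s\ne r)\in\mathbf R^{d(d+1)}.$$
The matrix $Q$ is linear in $\theta$, and we use (1.1) to define it for all real $\theta$.

**Theorem 5.1.** *Let $d\ge3$, with single arrivals. There is a nonempty open set $U\subset(0,\infty)^{d(d+1)}$, on which $a_r<\alpha_{r0}$ for all $r$, such that:*

*(i) $\lambda_{\mathcal C}$ is real analytic on $U$;*

*(ii) for every nonzero real polynomial $\Pi$, the set $\{\theta\in U:\Pi(\theta,\lambda_{\mathcal C}(\theta))=0\}$ has Lebesgue measure zero.*

*Consequently $\lambda_{\mathcal C}$ is not a semialgebraic function of the rates. For almost every $\theta\in U$, the number $\lambda_{\mathcal C}(\theta)$ is transcendental over the field $\mathbb Q(\theta)$.*

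The condition $a_r<\alpha_{r0}$ gives $|X(t)|$ a uniformly negative drift on $\mathcal C$, so all these networks are stable.

The proof uses two lemmas. The first describes $\lambda_{\mathcal C}$ near the point $\theta^0$ given by
$$\alpha_{12}=\alpha_{21}=\alpha_{13}=\alpha_{31}=1,\qquad\alpha_{10}=\alpha_{20}=\alpha_{30}=10,\qquad\alpha_{r0}=20\quad(r\ge4),$$
with all other rates zero.

**Lemma 5.1.** *On a neighbourhood of $(\theta,\lambda)=(\theta^0,10)$ there are analytic functions $h(\mathbf i)$ such that*
$$h(\mathbf 0)=0,\qquad h(\mathbf e_3)=1,\qquad(Q+\lambda)h=0\ \text{ on }\ \mathcal C'=\mathcal C\setminus\{\mathbf e_3\}.$$
*At $(\theta^0,10)$, the function $\Phi=(Q+\lambda)h(\mathbf e_3)$ satisfies*
$$\Phi=0,\qquad\partial\Phi/\partial\lambda=3,\qquad\partial\Phi/\partial\alpha_{30}=-1.$$
*The local analytic solution $\lambda=L(\theta)$ of $\Phi=0$ equals $\lambda_{\mathcal C}(\theta)$ whenever all coordinates of $\theta$ are positive.*

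*Proof.* Let $V(\mathbf i)=40^{|\mathbf i|}W(\mathbf i)$. Here $W=1$ when at least two nodes are nonempty, $W(\mathbf e_1)=3/2$, and $W=2$ at all other states. Let $Q'$ be the restriction of $Q$ to $\mathcal C'$. At $\theta^0$, the ratio $(Q'+10)V/V$ has the following upper bounds.

| State | Bound |
|---|---|
| $\mathbf e_1$ | $10-12+4/3$ |
| $\mathbf e_2$ | $10-11+3/4$ |
| $n\mathbf e_r$, with $n\ge2$, $r\le3$ | $10-1/2-10(1-1/40)$ |
| $n\mathbf e_r$, with $n\ge1$, $r\ge4$ | $10-20(1-1/40)$ |
| at least two nonempty nodes | $10+4-20(1-1/20)$ |

In the third row, transfers have total rate at least $1$ and halve $V$. In the last row, transfers have total rate at most $4$ and at most double $V$, while exits have total rate at least $20$. Every bound is at most $-1/4$.

On the space with norm $\sup_{\mathcal C'}|f|/V$, the operator $Q'$ is bounded and linear in $\theta$. For a large constant $\kappa$, the operator $Q'+\lambda+\kappa$ is nonnegative at $(\theta^0,10)$, with norm at most $\kappa-1/4$. Hence
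$$-(Q'+\lambda)^{-1}=\sum_{n\ge0}\kappa^{-n-1}(Q'+\lambda+\kappa)^n$$
converges and is analytic nearby. Define $h$ on $\mathcal C'$ by applying this operator to the finitely supported column $(q_{\mathbf i\mathbf e_3})_{\mathbf i\in\mathcal C'}$.

If only $\lambda$ and $\alpha_{30}$ vary, the equations at $\mathbf e_1$ and $\mathbf e_2$ give
$$\Phi=\lambda-1-\alpha_{30}+\frac{11-\lambda}{(12-\lambda)(11-\lambda)-1}.$$
This yields the stated values, and the implicit function theorem gives $L$.

For positive $\theta$, the operator above equals $\int_0^\infty e^{\lambda t}e^{tQ'}dt$. So $h(\mathbf i)=E_{\mathbf i}[e^{\lambda\sigma};\sigma<\infty]$, where $\sigma$ is the hitting time of $\mathbf e_3$. Let $\Theta(\lambda)$ be the corresponding transform of the first return time to $\mathbf e_3$. Then $\Phi=0$ says that $\Theta(\lambda)=1$. Since $\Theta$ is strictly increasing and
$$G_\lambda(\mathbf e_3,\mathbf e_3)=(a_3+\mu_3-\lambda)^{-1}\sum_{n\ge0}\Theta(\lambda)^n,$$
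we obtain $L(\theta)=\lambda_{\mathcal C}(\theta)$. $\square$

The second lemma concerns an auxiliary two-node network. Let $A$ be the generator (1.1) on pairs $(i,j)$ with
$$a_1=a,\qquad a_2=0,\qquad\alpha_{12}=\alpha_{21}=1,\qquad\alpha_{10}=\alpha_{20}=\delta.$$
Let $A_m$ be its block on the level $\{i+j=m\}$ at $a=0$, and put $\chi(i,j)=1_{\{i>0\}}$.

**Lemma 5.2.** *The equations*
$$F(0,0)=0,\qquad(A+\lambda)F=-\chi\quad\text{on }\{i+j>0\}\tag{5.1}$$
*have a unique solution with values in $\mathbf R(\lambda,\delta)[[a]]$. The series $F(1,0)$ is not algebraic.*

*Proof.* Solve (5.1) by induction on the power of $a$ and, within each power, on the level. Each step inverts some $A_m+\lambda$. This gives existence and uniqueness, and shows that we may set $\delta=0$. By Remark 2.1, it suffices to treat that case.

For $\delta=0$ we have $A=-\Delta+a\chi(\Sigma-I)$, where $\Sigma f(i,j)=f(i+1,j)$. On level $m$, the operator $\Delta$ is the Laplacian $\Delta_m$ of a path with $m+1$ vertices. Its largest eigenvalue
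$$\kappa_m=2+2\cos\frac{\pi}{m+1}$$
is simple and strictly increasing in $m$. Write $R=(\Delta-\lambda)^{-1}$, with blocks $R_m$. The coefficient of $a^n$ in $F(1,0)$ is
$$c_n(\lambda)=\big[(R\chi(\Sigma-I))^nR\chi\big](1,0).$$
After expansion, the only term containing $R_{n+1}$ is
$$\big[R_1\chi\Sigma\,R_2\chi\Sigma\cdots R_n\chi\Sigma\,R_{n+1}\chi\big](1,0).$$
All other terms involve only $R_1,\dots,R_n$, which are regular at $\kappa_{n+1}$. Let $\varphi$ be a unit eigenvector of $\Delta_{n+1}$ for $\kappa_{n+1}$. Then
$$\lim_{\lambda\to\kappa_{n+1}}(\kappa_{n+1}-\lambda)c_n(\lambda)=\langle\varphi,\chi\rangle\,\big[R_1\chi\Sigma\cdots R_n\chi\Sigma\,\varphi\big](1,0),\tag{5.2}$$
with the resolvents evaluated at $\kappa_{n+1}$.

Let $J$ be multiplication by $(-1)^j$. The matrix $J\Delta_mJ$ is nonnegative and irreducible, with Perron root $\kappa_m$. So we may take $J\varphi>0$. Since $\varphi$ is orthogonal to the constants, $\langle\varphi,\chi\rangle=-\varphi(0,n+1)\ne0$.

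For $m\le n$, the matrix $-JR_mJ=(\kappa_{n+1}-J\Delta_mJ)^{-1}$ has positive entries. The operator $\chi\Sigma$ commutes with $J$ and takes positive vectors to nonzero nonnegative vectors. Hence the second factor in (5.2) is also nonzero.

Thus $c_n$ has a pole at $\kappa_{n+1}$ for every $n\ge1$, and Lemma 2.3 applies. $\square$

*Proof of Theorem 5.1.* Let $U$ be the intersection of a small ball around $\theta^0$ with the positive orthant. Lemma 5.1 gives (i). If (ii) fails, the analytic function $\Pi(\theta,L(\theta))$ vanishes on the whole ball, so $L$ is algebraic. We shall deduce that $F(1,0)$ is algebraic.

*Step 1: a change of variables.* Restrict to the affine subspace on which
$$a_1=a,\qquad\alpha_{10}=\alpha_{20}=\delta,\qquad\alpha_{13},\quad\alpha_{31},\quad\alpha_{30}$$
vary, while the other rates are as at $\theta^0$. By Remark 2.1, $L$ remains algebraic. Substitute
$$\alpha_{13}=\varepsilon\omega,\qquad\alpha_{31}=1/\varepsilon,\qquad\alpha_{30}=\lambda+\omega\ell-1/\varepsilon .$$
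This change of variables is birational, and it is an analytic isomorphism near $\varepsilon=\omega=\ell=1$. Since $\partial\Phi/\partial\ell=-1$ at the base point, the hypersurface $\Phi=0$ is locally the graph of an analytic function $\ell(a;\lambda,\delta,\varepsilon,\omega)$. A nonzero polynomial vanishes on this hypersurface, so $\ell$ is algebraic.

Nodes $4,\dots,d$ now receive no customers. Put
$$\eta(i,j,k)=(\varepsilon\omega)^{k-1}h(i,j,k,0,\dots,0),$$
so that $\eta(0,0,0)=0$ and $\eta(0,0,1)=1$. For $k\ge1$ write
$$D\eta(i,j,k)=\eta(i+1,j,k-1)+(\varepsilon\lambda+\varepsilon\omega\ell-1)\,\eta(i,j,k-1)-\ell\,\eta(i,j,k).$$
With $A$ acting on $(i,j)$, the equation $(Q+\lambda)h=0$ becomes
$$A\eta+1_{\{i>0\}}\big[\eta(i-1,j,k+1)-\varepsilon\omega\eta\big]+\lambda1_{\{k=0\}}\eta+\omega1_{\{k>0\}}D\eta=0\qquad(i+j>0),\tag{5.3}$$
$$D\eta(0,0,k)=0\qquad(k\ge1).\tag{5.4}$$
In (5.4) a factor $\omega$ has been cancelled.

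*Step 2: regularity at $\varepsilon=\omega=0$.* Let $\mathcal O$ be the ring of rational functions of $(\lambda,\delta,\varepsilon,\omega)$ having a denominator that does not vanish identically on $\varepsilon=\omega=0$. We claim that (5.3)–(5.4), with the two prescribed values of $\eta$, have a unique solution $(\ell,\eta)$ with values in $\mathcal O[[a]]$.

Proceed by induction on the power of $a$ and, within each power, on the level $n=i+j+k$. Level $n+1$ enters the equations of level $n$ only with a factor $a$. So each step is a finite linear system, and it suffices to show that its determinant is nonzero at $\varepsilon=\omega=0$.

On level $1$, (5.4) says that $\ell=\eta(1,0,0)$. The two equations (5.3) have determinant
$$(1+\delta+\varepsilon\omega-\lambda)(1+\delta-\lambda)-1 .$$
At $\varepsilon=\omega=0$ this is nonzero, and the constant term of $\ell$ is
$$\ell_0=\frac{1+\delta-\lambda}{(1+\delta-\lambda)^2-1}.$$

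On level $n\ge2$, the matrix at $\varepsilon=\omega=0$ is block triangular with respect to $k$. Its diagonal blocks are $A_n+\lambda$ for $k=0$, the matrices $A_{n-k}$ for $1\le k\le n-2$, and
$$\begin{pmatrix}-1-\delta&1&1\\1&-1-\delta&0\\1&0&-\ell_0\end{pmatrix}$$
on the states $(1,0,n-1)$, $(0,1,n-1)$, $(0,0,n)$. The first determinant is a nonzero polynomial in $\lambda$. The matrices $A_m$ are strictly diagonally dominant for $\delta>0$. The last determinant is $1+\delta-((1+\delta)^2-1)\ell_0$, which is nonzero because $\ell_0$ depends on $\lambda$. This proves the claim. It also proves uniqueness for the system specialised to $\varepsilon=\omega=0$.

At parameter values where none of these countably many determinants vanishes, the Taylor coefficients in $a$ of the analytic solution obey the same recursion. Such values are dense. So the polynomial relation from Step 1 holds, coefficient by coefficient, for the formal series $\ell\in\mathcal O[[a]]$. By Remark 2.1, this series remains algebraic when we set $\varepsilon=0$ and then $\omega=0$.

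*Step 3: identification.* At $\varepsilon=\omega=0$, take
$$\eta(i,j,0)=F(i,j),\qquad\eta(i,j,1)=1,\qquad\eta(i,j,k)=0\quad(k\ge2),\qquad\ell=F(1,0).$$
Equation (5.3) is (5.1) for $k=0$, is $A1=0$ for $k=1$, and is trivial for $k\ge2$. Equation (5.4) is $F(1,0)=\ell$ for $k=1$, is $1-1=0$ for $k=2$, and is trivial for $k\ge3$.

By uniqueness, the specialised series $\ell$ equals $F(1,0)$. This contradicts Lemma 5.2 and proves (ii). The final assertions follow because semialgebraic functions are algebraic, and because there are only countably many polynomials with rational coefficients. $\square$

## 6. Two examples

We first apply Theorem 3.1 to the repair network of [15, Example 5.1], for which the value $\lambda_{\mathcal C}=1$ is stated there.

**Example 6.1.** Let
$$B_1(x,y)=\tfrac{22}5x^2-\tfrac{32}5x+y+1,\qquad B_2(x,y)=\tfrac{45}8y^2-\tfrac{35}4y+x+\tfrac{17}8 .$$
At $(0.45,\,0.395)$ we have $B_1+1.32x=0$ and $B_2<0$. So $\bar\lambda_1\ge1.32$, and $\mathbf u(\lambda)\le(0.45,\,0.395)$ for $\lambda\le1.32$. At $(0.33,\,0.632)$ we have $B_1<0$ and $B_2+1.31y<0$, so $\bar\lambda_2\ge1.31$.

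Completing squares shows that $\frac27B_1+B_2+1.312y$ is everywhere positive. It also shows that $\frac27B_1+B_2+1.31y\le0$ forces $(x,y)\le(0.36,\,0.65)$. Hence $\bar\lambda=\bar\lambda_2<1.312$ and $\mathbf v(\bar\lambda)\le(0.36,\,0.65)$.

Both diagonal entries of $S(\bar\lambda)+\bar\lambda I$ are therefore below $-1.5$, while the other two entries equal $1$. Thus $\psi(\bar\lambda)<0$. The process is $\lambda_{\mathcal C}$-transient, and
$$1.31\le\lambda_{\mathcal C}=\bar\lambda_2<1.312 .$$

In the second example the decay parameter is a zero of $\psi$.

**Example 6.2.** Take single arrivals with $a_1=a_2=2$, $\mu_1=\mu_2=15$ and $\gamma_{12}=\gamma_{21}=2/5$. Then
$$B_1(x,y)=2x^2-17x+9+6y,\qquad B_2(x,y)=B_1(y,x).$$
The point $(2.18,\,1.6)$ and its mirror image show that $\bar\lambda\ge4.1$.

For $\lambda=4$, the point $\mathbf x=(2,\frac32)$ solves the first system in (3.1), so $\mathbf u(4)\le\mathbf x$. The difference $\mathbf x-\mathbf u(4)$ is annihilated by the matrix
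$$\mathbf B[\mathbf x,\mathbf u(4)]+\operatorname{diag}(4,0)\le\begin{pmatrix}-5&6\\6&-11\end{pmatrix},$$
whose eigenvalues are negative. Hence $\mathbf u(4)=(2,\frac32)$, and by symmetry $\mathbf v(4)=(\frac32,2)$. It follows that
$$S(4)=\begin{pmatrix}-10&6\\6&-10\end{pmatrix},\qquad\psi(4)=0 .$$
By Theorems 3.1 and 4.1, $\lambda_{\mathcal C}=4$ and the process is $\lambda_{\mathcal C}$-positive, with invariant vector
$$h(i,j)=2^i\big(\tfrac32\big)^j+\big(\tfrac32\big)^i2^j-2\big(\tfrac32\big)^{i+j}.$$
For comparison, (1.2) gives $\lambda_*=11-6\sqrt2\approx2.51$.

## References

[1] Adan, I. J. B. F. and Dimitriou, I. (2022). A finite compensation procedure for a certain class of two-dimensional random walks. arXiv:2206.05031.

[2] Adan, I. J. B. F., Wessels, J. and Zijm, W. H. M. (1993). A compensation approach for two-dimensional Markov processes. *Adv. Appl. Prob.* **25**, 783–817.

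[3] Anderson, W. J. (1991). *Continuous-Time Markov Chains: An Applications-Oriented Approach.* Springer, New York.

[4] Blanc, J. P. C. (1985). The relaxation time of two queueing systems in series. *Stochastic Models* **1**, 1–16.

[5] Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry.* Springer, Berlin.

[6] Chaumont, L. (2014). Breadth first search coding of multitype forests with application to Lamperti representation. arXiv:1410.0250.

[7] Chaumont, L. and Marolleau, M. (2019). Fluctuation theory for spectrally positive additive Lévy fields. arXiv:1912.10474.

[8] Chen, A., Li, J., Hou, Z. and Ng, K. W. (2010). Decay properties and quasi-stationary distributions for stopped Markovian bulk-arrival and bulk-service queues. *Queueing Systems* **66**, 275–311.

[9] Guttmann, A. J. and Enting, I. G. (1996). Solvability of some statistical mechanical systems. *Phys. Rev. Lett.* **76**, 344–347.

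[10] Ignatiouk-Robert, I. (2006). On the spectrum of Markov semigroups via sample path large deviations. *Probab. Theory Relat. Fields* **134**, 44–80.

[11] Ignatiouk-Robert, I. and Tibi, D. (2012). Explicit Lyapunov functions and estimates of the essential spectral radius for Jackson networks. arXiv:1206.3066.

[12] Kingman, J. F. C. (1963). The exponential decay of Markov transition probabilities. *Proc. London Math. Soc.* **13**, 337–358.

[13] Li, J. and Chen, A. (2008). Decay property of stopped Markovian bulk-arriving queues. *Adv. Appl. Prob.* **40**, 95–121.

[14] Li, J. and Wang, J. (2012). Decay parameter and related properties of $n$-type branching processes. *Sci. China Math.* **55**, 2535–2556.

[15] Li, Y. (2024). Decay property of a class of $d$-dimensional Markov processes. arXiv:2404.18044.

[16] Rechnitzer, A. (2006). Haruspicy 2: the anisotropic generating function of self-avoiding polygons is not D-finite. *J. Combin. Theory Ser. A* **113**, 520–546.
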